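# Affine Equivariant Estimators Based on U-Processes of Low Order: A Characterization of Oja's Medians

Claude

*Autonomous unpublished manuscript*

> Let a location parameter in $\mathbb R^d$, $d\ge2$, be defined by maximizing $P^mh(x_1-\theta,\dots,x_m-\theta)$. Assume that $h$ has locally bounded variation, that $h$ and its gradient have polynomial growth, and that the maximum is nondegenerate and stable at the standard normal law. No invariance is required of $h$. It is shown that if $m\le d$ and the parameter is affine equivariant, then either it coincides with the mean near the normal law, or $m=d$ and the criterion is equivalent to a power of Oja's simplex volume. Within this class, bounded influence at the normal law therefore requires $m\ge d$, with equality only for Oja's median. A bounded criterion requires $m\ge d+1$, the order of Liu's simplicial median.

## 1. Introduction

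A symmetric function $h$ of $m$ points of $\mathbb R^d$ defines the location parameter

$$T(P)=\arg\max_\theta P^mh(x_1-\theta,\dots,x_m-\theta),\tag{1.1}$$

which is estimated by maximizing a U-process of order $m$. Arcones, Chen and Giné (1994) proved a central limit theorem for such estimators and applied it to two examples. The first is the family of $\alpha$-medians of Oja (1983), where $m=d$ and $h=-|\det(x_1,\dots,x_d)|^\alpha$. The second is the simplicial median of Liu (1990), where $m=d+1$ and $h$ indicates whether the simplex with vertices $x_j$ contains the origin.

Both examples are affine equivariant, and in both the order grows with the dimension. We ask whether this is forced. What is the least order at which (1.1) can be affine equivariant without being the mean, and which parameters occur at that order?

The question is easy if linear maps are assumed to change $h$ only by a factor, since $GL_d$ is transitive on independent $m$-tuples. But equivariance is a property of the arg max, and it need not pass to the criterion, as $h(x)=-|x|^2$ shows. We assume it only of $T$. Our other assumptions, stated in Section 2, are local bounded variation and polynomial growth of $h$, and nondegeneracy and stability of the maximum at the single law $N(0,\mathrm{Id})$.

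Under these assumptions we prove the following for $d\ge2$ and $m\le d$ (Theorem 4.1). Either $T$ is the mean near the normal law, or $m=d$ and

$$h(x_1,\dots,x_d)=-c\,|\det(x_1,\dots,x_d)|^\alpha+r(x_2-x_1,\dots,x_d-x_1),\qquad c,\alpha>0.\tag{1.2}$$

The term $r$ does not affect (1.1). So, with the range $0<\alpha<1$ included, Oja's family is the complete list at the least possible order. It follows that a bounded criterion in this class needs $d+1$ points, as many as Liu's has.

The closest earlier work concerns particular criteria. Dürre and Paindaveine (2022) minimize the $p$th power of the volume of $\ell$-dimensional simplices, $1\le\ell\le d$. They obtain affine equivariance for $\ell=d$, and the mean for $p=2$. See also Vitale (2007) and Godichon-Baggioni and Sallé (2026). Obenchain (1971) characterizes the mean by equivariance under all affine maps, singular ones included, and Dudley (2006) does the same for scatter. We use only nonsingular maps. We know of no earlier lower bound on the order of a general affine equivariant criterion.

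The starting point of our method comes from Casalaina-Martin, Frongillo, Morgan and Waggoner (2017). They note that the level sets of a parameter of order $m$ are cut out by polynomials of degree $m$ in $P$, and deduce lower bounds on $m$ for certain real parameters on finite sample spaces. Here there are $d$ equations in infinitely many variables, and the parameter is unknown. We handle this with a theorem of Erman, Sam and Snowden (2019), which builds on Ananyan and Hochster (2020).

In Section 2 we show that the equations of a level set form a finitely generated invariant ideal. In Section 3 we show that, in the degenerate case, its equations of degree at most $d$ come from moments. The classification is proved in Section 4, and Section 5 draws the consequences for robust estimators.

Throughout, $d\ge2$. A tuple $\mathbf x=(x_1,\dots,x_k)$ is also viewed as a matrix with columns $x_j$. We write $\mathbf x-\theta=(x_j-\theta)_j$ and $\mathbf x_C=(x_j)_{j\in C}$. The array of $n$th derivatives in $x_j$ is $\nabla_j^n$. We set $\partial_v=\sum_jv\cdot\nabla_j$ and $\partial_i=\partial_{e_i}$. Derivatives are taken in the sense of distributions, and independence of vectors means linear independence.

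## 2. The equations of an arg max

Let $\mathcal S$ be the real Schwartz space on $\mathbb R^d$, and let $\mathcal P$ be the set of its nonzero nonnegative members. Let $\varphi$ be the standard normal density. For $B\in GL_d$ put $Bf=f(B^{-1}\cdot)/|\det B|$. Define

$$U_f(\theta)=\int h(\mathbf x-\theta)f^{\otimes m}(\mathbf x)\,d\mathbf x,\qquad T(f)=\{\text{maximizers of }U_f\}.$$

There is no need to normalize $f$. We say that a property holds *near $\varphi$* if, for any fixed $f_1,\dots,f_l\in\mathcal P$, it holds for $\varphi+\sum t_if_i$ whenever the $t_i\ge0$ are small enough. Our hypotheses are as follows.

**(H1)** The function $h$ is symmetric and locally integrable, and its gradient $Dh$ is a measure. The measure $|h|\,d\mathbf x+|Dh|$ has polynomial growth on balls about the origin.

**(H2)** $T(\varphi)=\{0\}$, and $A=-U_\varphi''(0)$ is positive definite. For each $\varepsilon>0$, $T(f)$ is a nonempty subset of $\{|\theta|<\varepsilon\}$ near $\varphi$.

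**(H3)** $T(Bf)=BT(f)$ for all $f\in\mathcal P$ and $B\in GL_d$.

Condition (H1) admits indicators of semialgebraic sets, and it makes every $U_f$ smooth. Condition (H2) is a population counterpart of the nondegeneracy and consistency conditions in Theorem 2.1 of Arcones, Chen and Giné (1994). It implies that, near $\varphi$, $U_f$ is strictly concave on a fixed ball about $0$ and $T(f)$ is its only stationary point there.

Put $\psi_v=\partial_vh$, $\psi=(\partial_ih)_{i\le d}$, and

$$F(f)=(F_1(f),\dots,F_d(f))=\int f^{\otimes m}\,d\psi=-\nabla U_f(0).$$

We now construct a ring that contains the $F_i$. Let $\mathcal K_k$ be the space of signed measures $u$ on $(\mathbb R^d)^k$ such that $|u|$ has polynomial growth and

$$|u|\{\mathbf x:\mathbf x_C\text{ is dependent modulo }L\}=0\tag{2.1}$$

for every index set $C$ and subspace $L$ with $|C|+\dim L<d$. The sets in (2.1) are algebraic of codimension at least 2. The gradient of a function of bounded variation does not charge sets of zero codimension-one Hausdorff measure [Ambrosio, Fusco and Pallara (2000), Lemma 3.76]. Hence $\psi_v\in\mathcal K_m$.

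The spaces $\mathcal K_k$ are stable under permutations, under $GL_d$, and under integration of one variable against a member of $\mathcal S$. They are also stable under tensor products. To see this, split $C=C_1\cup C_2$ and use Fubini's theorem, applying (2.1) to $C_1,L$ and to $C_2,L+\operatorname{span}\mathbf x_{C_1}$.

Let $\mathcal R_k$ consist of the *forms* $G(f)=\int f^{\otimes k}du$ with $u\in\mathcal K_k$ symmetric. A form determines its *kernel* $u$, and $G\circ B$ has kernel $u(B\mathbf x)$. The sum $\mathcal R=\bigoplus_k\mathcal R_k$ is a graded algebra of functions on $\mathcal S$, closed under directional derivatives. A form is *decomposable* if it is a finite sum of products of two forms of positive degree.

We use the following result [Erman, Sam and Snowden (2019), Theorems 1.2 and 2.2].

*Let $R$ be a commutative graded ring with $R_0=\mathbb R$. Suppose that for each nonzero homogeneous element of positive degree there is a derivation of negative degree that does not annihilate it. Then $R$ is a polynomial ring. Any homogeneous elements that form a basis of $R_+/R_+^2$ may be taken as its variables.*

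Directional derivatives show that this applies to $\mathcal R$.

The moments $\mu_\beta(f)=\int x^\beta f$ generate a subalgebra $\mathcal M$ of $\mathcal R$. We write $\mu_0$ for the mass and $z=(z_1,\dots,z_d)$ for the first moments. Given finitely many moments $\mu_\beta$, choose functions $g_\beta\in\mathcal S$ dual to them. By Taylor's formula, $\mathcal R$ is a polynomial ring

$$\mathcal R=\mathcal R'[(\mu_\beta)]\tag{2.2}$$

over the subalgebra $\mathcal R'$ of elements that are invariant under translations along the $g_\beta$.

Denote the differential of $G$ at $f$ by $G'(f)$, and set

$$\delta G=\big(\langle G'(\varphi),\partial_i\varphi\rangle\big)_{i\le d}\in\mathbb R^d.$$

Since $F(\varphi(\cdot+\theta))=-\nabla U_\varphi(\theta)$, and $\varphi$ is spherically symmetric,

$$\delta F_i=Ae_i,\qquad \delta(G\circ B)=B^t\,\delta G\quad\text{for }B\in O(d).\tag{2.3}$$

Let $E\subset\mathcal S$ be any finite-dimensional space containing $\varphi$ and the $\partial_i\varphi$. By (2.3), the zeros of $F$ in $E$ form, locally at $\varphi$, a connected analytic manifold $Z_E$. It has codimension $d$ and is transversal to the span of the $\partial_i\varphi$. We treat $Z_E$ as a germ and shrink it when needed.

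Let $\mathcal I\subset\mathcal R$ be the ideal of elements that vanish on every $Z_E$. It is prime by analyticity. It is homogeneous because the zero set of $F$ is a cone. Write $\mathcal I_k=\mathcal I\cap\mathcal R_k$.

**THEOREM 2.1.** *Assume* (H1)–(H3), *with $m$ arbitrary.*

(i) *The ideal $\mathcal I$ is finitely generated and has height $d$. There is $H\in\mathcal R$ with $H(\varphi)\ne0$ and $H\mathcal I\subset(F_1,\dots,F_d)$.*

(ii) *If $G\in\mathcal I$ and $B\in GL_d$, then $G\circ B\in\mathcal I$.*

(iii) *Either the $F_i$ are linearly independent modulo decomposable forms and generate $\mathcal I$, or every element of $\mathcal I_m$ is decomposable.*

**PROOF.** (i) Apply (2.2) to the $z_i$, with dual functions $-\partial_i\varphi$. Transversality gives $\mathcal I\cap\mathcal R'=0$. On passing to the field of fractions of $\mathcal R'$, we see that $\mathcal I$ has height at most $d$.

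The $F_i$ are polynomials in finitely many variables $y=(y_1,\dots,y_l)$ of $\mathcal R$. By (2.3), their Jacobian at $y(\varphi)$ has rank $d$. They therefore generate a prime of height $d$ in the local ring of $\mathbb R[y]$ at that point. Let $\mathfrak p$ be its contraction to $\mathbb R[y]$.

Then $H\mathfrak p\subset(F_1,\dots,F_d)$ for some $H$ with $H(\varphi)\neq0$, so $\mathfrak p\subset\mathcal I$. The ideal $\mathfrak p\mathcal R$ is prime of height at least $d$, and hence equals $\mathcal I$.

(ii) Every $g\in\mathcal S$ is dominated by a member of $\mathcal P$: add up lattice translates of a bump function, weighted by the local suprema of $|g|$. So we may enlarge $E$ until it is spanned by a finite family $f_i\in\mathcal P$ that is closed under $x\mapsto-x$.

For small $t>0$ the function $f_*=\varphi+t\sum f_i$ is even. By (H2) and (H3), $T(f_*)=\{0\}$, so $f_*\in Z_E$. Every $f\in Z_E$ close to $f_*$ has the form $\varphi+\sum t_if_i$ with small $t_i>0$. For such $f$ we have $T(f)=\{0\}$, hence $T(Bf)=\{0\}$ and $F(Bf)=0$. By analyticity, $F_i\circ B\in\mathcal I$.

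For $G\in\mathcal I$ it follows that $(H\circ B)(G\circ B)\in\mathcal I$. If $B$ is orthogonal or close to the identity, then $H(B\varphi)\ne0$, so $G\circ B\in\mathcal I$. Every $B$ is a product of such matrices.

(iii) If the $F_i$ are independent modulo decomposable forms, they can be taken among the variables of $\mathcal R$. They then generate a prime of height $d$, which must be $\mathcal I$.

Otherwise some decomposable element of $\mathcal I_m$ has $\delta\ne0$. By (ii) and (2.3), $\delta$ then maps the decomposable elements of $\mathcal I_m$ onto $\mathbb R^d$. So it suffices to show that any $G\in\mathcal I_m$ with $\delta G=0$ is decomposable.

Write $HG=\sum H_iF_i$. By (2.3), $H_i(\varphi)=0$ for all $i$. If $G$ were not decomposable, we could take it as a variable of $\mathcal R$. Applying $\partial/\partial G$ to the identity and evaluating at $\varphi$ would give $H(\varphi)=0$, a contradiction. □

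**REMARK 2.2.** Shrink $Z_E$ so that $H\neq0$ on it. By (i), all of $\mathcal I$ then vanishes at each $f\in Z_E$, and

$$\mathcal N_f=\{G'(f):G\in\mathcal I\}$$

is the $d$-dimensional space spanned by the $F_i'(f)$.

In the first alternative of (iii), the level set determines the estimating equations up to a matrix factor. For $m=1$ this is a form of Osband's principle [Osband (1985), Fissler and Ziegel (2016)]. The second alternative arises only for $m>1$.

## 3. Reduction to moments

This section deals with the second alternative.

**THEOREM 3.1.** *Assume* (H1)–(H3). *If every element of $\mathcal I_d$ is decomposable, then $\mathcal I_1,\dots,\mathcal I_d$ lie in the ideal generated by $\mathcal I\cap\mathcal M$.*

We need three lemmas. In them $1\le k\le d$, and $\Omega$ is the set of $k$-tuples in which every subfamily of at most $d-1$ vectors is independent.

**LEMMA 3.2.** *Let $\mathcal U$ be a finite-dimensional $GL_d$-invariant space of distributions on $(\mathbb R^d)^k$. If $k=d$, assume that each element is a finite sum of tensor products of distributions in two complementary nonempty groups of the variables $x_j$. Then there is $n$ such that $\nabla_j^nw=0$ on $\Omega$ for all $w\in\mathcal U$ and $j\le k$.*

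**PROOF.** We first show that the elements of $\mathcal U$ are smooth on $\Omega$. The vector fields of the action preserve $\mathcal U$, and they span the tangent space at every independent tuple. Near such a tuple, first derivatives of elements of $\mathcal U$ are therefore smooth combinations of elements of $\mathcal U$. Iterating gives smoothness there.

There remains the case of $k=d$ and a dependent tuple $\mathbf y\in\Omega$. We use the fact that a short sum of products has singular points, as in Ananyan and Hochster (2020). Suppose that $w\in\mathcal U$ is a sum of $l$ tensor products and is not smooth near $\mathbf y$. The elements that are smooth near $\mathbf y$ form a closed subspace of $\mathcal U$. So $w$ is not smooth near $B\mathbf y$ for any $B$ close to the identity.

Choose generic such matrices $B_1,\dots,B_{2l+1}$. Every proper subfamily of $\mathbf y$ is independent. Hence so is every mixed tuple $(B_{a_1}y_1,\dots,B_{a_d}y_d)$ in which the $a_j$ are not all equal. Take cutoffs $\chi_{aj}$, equal to 1 near $B_ay_j$, such that the mixed products of their supports contain only independent tuples.

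For each $a$, the Fourier transform of $(\bigotimes_j\chi_{aj})w$ is not rapidly decreasing. So there are an exponent $e$ and, for each $a$, a sequence of frequencies along which the functions

$$g_{aj}(x)=c_a(1+|\xi_{aj}|)^e\chi_{aj}(x)\exp(-i\xi_{aj}\cdot x)$$

satisfy $\langle w,\bigotimes_jg_{aj}\rangle=1$ with constants $c_a\to0$. The mixed pairings $\langle w,\bigotimes_jg_{a_jj}\rangle$ tend to 0 by integration by parts, since $w$ is smooth on their supports. Thus

$$Q(t)=\Big\langle w,\bigotimes_j\sum_at_ag_{aj}\Big\rangle\longrightarrow\sum_at_a^d$$

coefficientwise.

Each $Q$ is a sum of $l$ products of two homogeneous polynomials of positive degree. These $2l$ factors have a common zero on the unit sphere of $\mathbb C^{2l+1}$, and $\nabla Q$ vanishes there. By compactness, the gradient of $\sum t_a^d$ vanishes at a unit vector, which is false. This proves smoothness on $\Omega$.

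Now fix an independent tuple $\mathbf x$ and an index $j$. Let $v$ lie outside the span of every subfamily of at most $d-1$ vectors of $\mathbf x$. The line obtained by replacing $x_j$ with $x_j+tv$ stays in $\Omega$. Choose a linear form $\ell$ with $\ell(v)=1$ and $\ell(x_i)=0$ for $i\ne j$. On this line, the vector field induced by the matrix $v\otimes\ell$ is $s\,d/ds$, where $s=\ell(x_j)+t$.

All these matrices are conjugate, so they act on $\mathcal U$ with the same characteristic polynomial $p$. The restriction $\omega(s)$ of $w$ to the line thus satisfies $p(s\,d/ds)\omega=0$. Consequently $p(s\,d/ds+n)\omega^{(n)}=0$.

If $n$ exceeds the real parts of the roots of $p$, every nonzero solution of this Euler equation on a half-line is unbounded at $0$. As $\omega$ is smooth, $\omega^{(n)}=0$. So $(v\cdot\nabla_j)^nw(\mathbf x)=0$ for a dense set of pairs $(\mathbf x,v)$, and the lemma follows. □

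**LEMMA 3.3.** *If $u\in\mathcal K_k$ and $w=\nabla_1^{n_1}\cdots\nabla_k^{n_k}u$ vanishes on $\Omega$, then $w=0$.*

**PROOF.** Suppose not. Choose $\mathbf y\in\operatorname{supp}w$ with as many independent subfamilies as possible. Since $\mathbf y\notin\Omega$, it has a minimal dependent subfamily $\mathbf y_C$ with $|C|\le d-1$. By the choice of $\mathbf y$, $\mathbf x_C$ is dependent at all nearby points of the support.

Let $S$ be the set of dependent $C$-tuples. Integrate the variables outside $C$ against derivatives, of the given orders, of test functions supported near the $y_j$. This turns $u$ into a measure $u_0$ in the variables $\mathbf x_C$, and $|u_0|(S)=0$ by (2.1). It is therefore enough to prove the following claim for $C'=C$.

*Let $C'\subset C$. Suppose that, near $\mathbf y_C$, a measure $u_0$ does not charge $S$ and $\prod_{j\in C'}\nabla_j^{n_j}u_0$ vanishes off $S$. Then this derivative vanishes on a smaller neighborhood of $\mathbf y_C$, which does not depend on $u_0$.*

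The claim is clear for $C'=\emptyset$, and we use induction. Fix $j\in C'$ and a small ball $O$ about $y_j$. Choose a ball $O'\subset O$ and a neighborhood $O''$ of $\mathbf y_{C\setminus\{j\}}$ such that the tuples in $O''$ are independent and their spans miss $O'$. Let $\Pi$ be a projection, acting in $x_j$, onto the polynomials of degree less than $n_j$, with coefficients given by test functions supported in $O'$.

Put $w_0=\prod_{i\in C'\setminus\{j\}}\nabla_i^{n_i}u_0$. Off $S$, the distribution $w_0-\Pi w_0$ is locally a polynomial in $x_j$, and it vanishes on $O'\times O''$. Each $x_j$-section of $(O\times O'')\setminus S$ is a ball minus a subspace of dimension at most $d-2$, and so is connected. Hence $w_0-\Pi w_0=0$ on $(O\times O'')\setminus S$.

The measure $\Pi u_0$ is absolutely continuous in $x_j$, so it does not charge $S$ in $O\times O''$. The induction hypothesis, applied to $u_0-\Pi u_0$, gives $w_0=\Pi w_0$ near $\mathbf y_C$. Thus $\nabla_j^{n_j}w_0=0$ there. □

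Let $\mathcal S_N$ be the space of $f\in\mathcal S$ whose moments of order at most $N$ vanish. By Fourier transformation, it is spanned by the derivatives of order $N+1$ of Schwartz functions. Let $\mathfrak a\subset\mathcal R$ be the ideal generated by these moments. By (2.2), $\mathfrak a$ consists of the elements that vanish on $\mathcal S_N$.

We call an element *finite* modulo an invariant ideal if its $GL_d$-transforms span a finite-dimensional space modulo that ideal.

**LEMMA 3.4.** *Let $G\in\mathcal R_k$ be finite modulo $\mathfrak a$, and decomposable if $k=d$. Then $G\in\mathcal M+\mathfrak a$.*

**PROOF.** The operator $\Lambda=\nabla_1^{N+1}\cdots\nabla_k^{N+1}$ annihilates the kernels of forms in $\mathfrak a\cap\mathcal R_k$. Let $u$ be the kernel of $G$. The components of $\Lambda(u\circ B)$, $B\in GL_d$, then span a space to which Lemma 3.2 applies. By Lemma 3.3, $\nabla_j^n\Lambda u=0$ everywhere, for each $j$.

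So the multilinear form defined by $u$ on $\mathcal S_N^k$ vanishes as soon as one argument lies in $\mathcal S_{N+n}$. Thus $G$ agrees on $\mathcal S_N$ with a polynomial in the moments of order at most $N+n$. □

**PROOF OF THEOREM 3.1.** We use induction on $k\le d$. Let $\mathcal J$ be the ideal generated by the $\mathcal I_j$, $j<k$. It is invariant. By Theorem 2.1(i) and the induction hypothesis, it is generated by finitely many elements of $\mathcal M$.

Choose $N$ so that these lie in the algebra $\mathcal M^N$ generated by the moments of order at most $N$. By (2.2), multiplication gives equivariant isomorphisms

$$\big(\mathcal M^N/(\mathcal J\cap\mathcal M^N)\big)_p\otimes(\mathcal R/\mathfrak a)\;\cong\;(\mathfrak a^p+\mathcal J)/(\mathfrak a^{p+1}+\mathcal J),\qquad p\ge0.\tag{3.1}$$

The first factor is finite-dimensional.

Let $G\in\mathcal I_k$. Since $\mathcal I$ is finitely generated and invariant, $G$ is finite modulo $\mathcal J$. As $\mathcal J\subset\mathfrak a$, Lemma 3.4 gives $M\in\mathcal M$ with $G-M\in\mathfrak a$.

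Suppose that $G-M\in\mathfrak a^p+\mathcal J$ for some $1\le p\le k$ and some $M\in\mathcal M$ of degree $k$. Write its class in (3.1) as $\sum b_i\otimes G_i$, where the $b_i$ form a basis of the first factor. Since $G-M$ is finite modulo $\mathcal J$, each $G_i$ is finite modulo $\mathfrak a$. Each has degree $k-p<d$, so by Lemma 3.4 it can be chosen in $\mathcal M$. Adding $\sum b_iG_i$ to $M$ raises $p$ by one.

At $p=k+1$ we obtain $G-M\in\mathcal J$. In particular $M\in\mathcal I\cap\mathcal M$, which completes the induction. □

## 4. Oja's medians

**THEOREM 4.1.** *Let $d\ge2$ and $1\le m\le d$, and assume* (H1)–(H3). *Then at least one of the following holds.*

(a) *For every $f\in\mathcal P$, the mean of $f$ is a stationary point of $U_f$. Near $\varphi$ it is the unique maximizer.*

(b) *$m=d$, and* (1.2) *holds almost everywhere for some $c>0$, $\alpha>0$ and some function $r$.*

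*Conversely, $h=-|\det|^\alpha$ satisfies* (H1)–(H3) *for every $\alpha>0$.*

**PROOF.** If $m<d$, average $h$ over the $m$-subsets of $d$ arguments. This multiplies $U_f$ and $F$ by $\mu_0^{d-m}$, and changes neither the hypotheses nor $\mathcal I$. So we may work with order $d$. Whenever we arrive at (1.2), we will also have $\mathcal I_k=0$ for $k<d$, which shows that the original order was $d$. We treat the two alternatives of Theorem 2.1(iii) in turn.

*First alternative.* Here $\mathcal I_k=0$ for $k<d$, and $\mathcal I_d$ is spanned by the $F_i$. By invariance there is a continuous representation $\rho$ of $GL_d$ such that

$$\psi(B\mathbf x)=\rho(B)\psi(\mathbf x),\qquad \Psi(B\mathbf x)=\rho(B)\Psi(\mathbf x)B^{-1},\tag{4.1}$$

where $\Psi=(\partial_i\partial_jh)$ is a symmetric matrix of distributions. On the invertible matrices, $\psi$ is smooth and equals $\rho(\mathbf x)\psi(\mathrm{Id})$.

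Since $\langle\Psi,\varphi^{\otimes d}\rangle=-A$, the representation $\sigma=A^{-1}\rho A$ satisfies $\sigma(B)=B$ on $O(d)$. Its differential thus commutes with orthogonal conjugation. By Schur's lemma, it acts by a scalar on the multiples of the identity, and by a scalar $\epsilon$ on the traceless symmetric matrices. Commutators of the latter are skew, so $\epsilon^2=1$. By polar decomposition, for some real $\alpha$,

$$\sigma(B)=|\det B|^\alpha B\qquad\text{or}\qquad\sigma(B)=|\det B|^\alpha(B^t)^{-1}.$$

We rule out the first formula. For a test function $\eta$, put $M=A^{-1}\langle\Psi,\eta\rangle$. By (4.1), $ABMB^{-1}$ is symmetric for all $B$. Every linear combination of conjugates of $M$ is therefore diagonalizable. The conjugates of a nonscalar matrix span a space containing all traceless matrices, so $M$ is scalar.

Hence $\Psi=\kappa A$ for a scalar distribution $\kappa$. Symmetry of third derivatives gives $\partial_i\kappa=0$, because $d\ge2$. Thus $h(\mathbf x-\theta)$ is quadratic in $\theta$. In particular $\psi$ is a function, and $\psi(\mathbf x-\theta)$ is affine in $\theta$.

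By (4.1) and symmetry in the $x_j$, we have $\psi=c|\det\mathbf x|^\alpha A\sum x_j$ with $c\neq0$. This is affine along translations only if $\alpha=0$. Then $F_i$ is a multiple of $\mu_0$, contrary to the first alternative.

So the second formula holds. Testing (4.1) against $\varphi^{\otimes d}$ shows that $A(BB^t)^{-1}$ is symmetric for all $B$. Hence $A$ is scalar and $\rho=\sigma$. It follows that

$$\partial_v\big(h\circ B-|\det B|^\alpha h\big)=0\qquad\text{for all }v\text{ and }B.\tag{4.2}$$

By symmetry, $\psi(\mathrm{Id})=c_1(1,\dots,1)^t$. So $\psi_v=c_1|\det|^\alpha\partial_v\log|\det|$ on the invertible matrices. Since $\psi$ is locally finite, either $c_1=0$ or $\alpha>0$. Put $h_1=c_1|\det|^\alpha/\alpha$, or $h_1=0$ if $c_1=0$.

It remains to exclude a jump across $\{\det=0\}$. Use the coordinates $x_1$ and $\mathbf y=(x_j-x_1)_{j\ge2}$, in which $\partial_v$ acts on $x_1$ alone. The function $h-h_1$ is constant in $x_1$ on each side of the hyperplane $\det(x_1,\mathbf y)=0$. Hence

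$$h-h_1=r(\mathbf y)+J,\qquad J=r_1(\mathbf y)\operatorname{sign}\det(x_1,\mathbf y).$$

By (4.2), $J\circ B=|\det B|^\alpha J$ a.e. for each $B$. By transitivity, $J/|\det|^\alpha$ is a.e. constant. It is also odd in $x_1$, so $J=0$. This is (1.2), and (H2) forces $c>0$.

*Second alternative.* Theorem 3.1 now applies. Identify $\mathcal W=\mathcal I_d\cap\mathcal M$ with the space of its kernels, which are polynomials in $\mathbf x$, symmetric in the columns. For $G\in\mathcal M$, the differential $G'(f)$ is the polynomial $\sum_\beta(\partial G/\partial\mu_\beta)(f)\,x^\beta$. We will use three observations.

(O1) A kernel divisible by $\det$ vanishes at $x_1=0$. So the corresponding form does not involve $\mu_0$.

(O2) Suppose that, on every $Z_E$, the spaces $\mathcal N_f$ consist of polynomials with no term in $x^\beta$. Then $\partial/\partial\mu_\beta$ preserves $\mathcal I\cap\mathcal M$.

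(O3) Suppose that the span of some monomials meets $\mathcal N_\varphi$ only in $0$. Then no nonzero polynomial in the corresponding moments lies in $\mathcal I$. Indeed, for large $E$, any finitely many of these moments define a submersion of $Z_E$ at $\varphi$.

We also need some standard facts on polynomial representations [e.g., Goodman and Wallach (2009)]. The space $\mathcal W$ is a sum of irreducible $GL_d$-modules $W$, each consisting of homogeneous polynomials. Each $W$ has a highest weight vector. This is a polynomial that is homogeneous in each row of $\mathbf x$ and is unchanged when multiples of earlier rows are added to later ones.

Its degree $a(W)$ in the last row depends only on the isomorphism class of $W$. The invariance shows that it has the form $\det^{a(W)}q$, with $q$ a polynomial free of the last row. By Gram–Schmidt, its $O(d)$-transforms span $W$. In particular, $\det^{a(W)}$ divides every element of $W$.

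By Theorem 3.1 and (2.3), some element of $\mathcal I\cap\mathcal M$ of degree at most $d$ has $\delta\ne0$. Multiplying it by a power of $\mu_0$, we see that $\delta\mathcal W\neq0$. Choose an irreducible $W\subset\mathcal W$ with $\delta W\ne0$ and with $a=a(W)$ as small as possible.

*Step 1. For $f\in Z_E$, the space $\mathcal N_f$ consists of polynomials of degree at most $a+1$.*

By (2.3), the highest weight vector of $W$ has $\delta\neq0$. Among it and its images under infinitesimal rotations, we can therefore find $G_1,\dots,G_d$ with independent $\delta G_i$. They have degree at most $a+1$ in the last row.

Since $O(d)$ is compact, we can shrink $Z_E$ so that the $(G_i\circ B)'(f)$ span $\mathcal N_f$ for every $B\in O(d)$. Each element of $\mathcal N_f$ is then a polynomial of degree at most $a+1$ along every direction. This proves the assertion.

*Step 2. If $a\le1$, then* (a) *holds.*

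Let $f\in Z_E$, and let $p_1,\dots,p_d$ be a basis of $\mathcal N_f$. Differentiating the identity $G(Bf)=0$, $G\in\mathcal I$, at $B=\mathrm{Id}$ gives

$$\int x^{(l)}\,\partial_jp_i(x)\,f(x)\,dx=0\qquad\text{for all }i,j,l,$$

where $x^{(l)}$ is the $l$th coordinate. The functions $\partial_jp_i$ are affine by Step 1. Hence

$$\partial_jp_i=b_{ij}(1-\gamma\cdot x),\qquad \gamma=\Big(\int xx^tf\Big)^{-1}z(f).$$

The space $\mathcal N_f$ pairs nondegenerately with the $\partial_j\varphi$, so it contains no nonzero constant. Thus $(b_{ij})$ is invertible. Symmetry of second derivatives gives $b_{ij}\gamma_l=b_{il}\gamma_j$. If $\gamma\ne0$, then $(b_{ij})$ would have rank one. So $z(f)=0$.

Therefore the $z_i$ lie in $\mathcal I$, and comparing heights gives $\mathcal I=(z_1,\dots,z_d)$. So $F(f)=0$ whenever $f$ has mean zero. Statement (a) follows by translation and (H2).

*Step 3. If $a\ge2$, we may assume that*

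$$W=\{\partial_v\det{}^{a+1}\}_{v\in\mathbb R^d}\ \ (a\text{ odd})\qquad\text{or}\qquad W=\Big\{\det{}^a\sum_jv\cdot x_j\Big\}_{v\in\mathbb R^d}\ \ (a\text{ even}).\tag{4.3}$$

Expand $G\in W$ as a polynomial in the moments of order greater than $a+1$, with constant term $G_0$. By Step 1, (O2) and Taylor's formula, all its coefficients lie in $\mathcal I$.

The coefficients other than $G_0$ have degree less than $d$. If one of them had $\delta\ne0$, then some multiple of $\mu_0$ in $\mathcal W$ would have $\delta\neq0$. By (O1) and minimality, this would give $a=0$. Hence $\delta G_0=\delta G$. The map $G\mapsto G_0$ is equivariant, so we may replace $W$ by its image.

The elements of $W$ are now $\det^aq$, with $q$ homogeneous and affine in each $x_j$. No even power of $\det$ lies in $\mathcal I$, since it has positive integral against $\varphi^{\otimes d}$.

If $a$ is odd, then $q$ is alternating. The alternating multiaffine functions are spanned by $\det$ and the $\partial_v\det$, and we obtain the first space in (4.3).

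If $a$ is even, then $q$ is symmetric and nonconstant. If $\deg q\ge2$, each term of $\det^aq$ is odd in at least two of the $x_j$, so $\delta W=0$. Hence $\deg q=1$, and we obtain the second space.

*Step 4. If $a\ge2$, then* (b) *holds.*

Let $b\ge2$ be the even member of $\{a-1,a\}$. Integrating (4.3) over $d-1$ normal vectors gives

$$\mathcal N_\varphi=\{|x|^b\,v\cdot x:v\in\mathbb R^d\}.$$

Each nonzero element of this space has degree at least $b$ in the last coordinate. By (O3), so has every highest weight vector in $\mathcal W$, in the last row. Thus $\det^b$ divides every element of $\mathcal W$.

By (O1), $\mathcal I_k\cap\mathcal M=0$ for $k<d$. Theorem 3.1 now gives $\mathcal I_k=0$ for $k<d$, and $\mathcal I_d=\mathcal W$.

The spaces $\mathcal N_f$ are spanned by differentials of elements of $W$, which contain only terms of degrees $a$ and $a+1$. Since $\mathcal I_{d-1}=0$, (O2) shows that no moment of any other order occurs in $\mathcal I_d$. So each $\psi_v$ is a polynomial divisible by $\det^b$, whose monomials have degree $a$ or $a+1$ in every $x_j$.

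Let $h_1$ be the symmetrization of the polynomial

$$\int_0^1\psi_{x_1}(\mathbf x-tx_1)\,dt.$$

By the Poincaré lemma, $\partial_vh_1=\psi_v$. So $h-h_1$ depends only on the differences $x_j-x_1$.

The polynomial $h_1$ vanishes on singular matrices. Write $h_1=\det^eq$, with $e\ge1$ and $q$ not divisible by $\det$. For $v\neq0$, exactly $e-1$ factors of $\det$ divide $\partial_vh_1$. Hence $e\ge b+1$.

Suppose that $a$ is even. Then $h_1=\det^{a+1}q_1$ with $q_1$ alternating. Since $\deg h_1\le d(a+1)+1$, we have $\deg q_1\le1$. So $q_1=0$ if $d\ge3$, while for $d=2$ the polynomial $h_1$ is odd. In both cases $A=0$, contrary to (H2).

So $a$ is odd, and $h_1=\det^aq_1$ with $q_1$ alternating. The homogeneous component of $\psi_v$ of degree $d(a+1)$ lies in $\mathcal I$, by invariance under dilations. It involves only moments of order $a+1$, so it vanishes by (O3). Thus $\deg h_1\le d(a+1)$.

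Let $k\ge1$ be the least degree in $x_1$ of a monomial of $h_1$. Then some $\psi_v$ has a monomial of degree $k-1$ in $x_1$, so $k\ge a+1$. By symmetry, $h_1$ is homogeneous of degree $a+1$ in each $x_j$. Therefore $q_1$ is multilinear and alternating, that is, a multiple of $\det$. This gives (1.2) with $\alpha=a+1$, and $c>0$ by (H2).

*The converse.* Let $h=-|\det|^\alpha$. Condition (H3) is clear, and (H1) holds because $|\det|^{\alpha-1}$ is locally integrable.

Under $\varphi$, the average of the $d$ observations is independent of their differences. Hence

$$U_\varphi(\theta)=-c\,\mathbb E|Y-\theta\cdot\nu|^\alpha,\qquad c>0,$$

where $Y$ is $N(0,1/d)$ and $\nu$ is an independent uniform unit vector. The even function $t\mapsto\mathbb E|Y-t|^\alpha$ increases strictly to infinity on $t\ge0$. Its second derivative at $0$ is $\alpha d\,\mathbb E|Y|^\alpha>0$. Finally, for $f=\varphi+\sum t_if_i$ we have $U_f\le U_\varphi$, and $U_f(0)\to U_\varphi(0)$ as the $t_i\to0$. These facts give (H2). □

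**REMARK 4.2.** (i) In case (a), the mean maximizes $U_f$ whenever $U_f$ is concave. Without concavity, we identify the maximizer only near $\varphi$. Case (b) identifies it for every $f\in\mathcal P$.

(ii) In case (a) the criterion is far from unique. One can take the negative of any positive definite quadratic form, or of any of the squared volumes of Dürre and Paindaveine (2022).

(iii) Some condition like (H1) is needed. If $h$ is allowed to be the Dirac mass at $0$, with $m=1$, then (H2) and (H3) hold and $T$ is the mode.

## 5. Bounded influence and the simplicial median

Under (H1) and (H2), the implicit function theorem gives

$$\frac d{dt}T(\varphi+tf)\Big|_{t=0+}=-A^{-1}\langle F'(\varphi),f\rangle,\qquad f\in\mathcal P.$$

Thus $-A^{-1}F'(\varphi)$ is the influence function of $T$ at the normal law.

**COROLLARY 5.1.** *Let $d\ge2$, and assume* (H1)–(H3).

(i) *If the influence function at $\varphi$ is bounded, then $m\ge d$. If moreover $m=d$, then $T$ is Oja's median, that is,* (1.2) *holds with $\alpha=1$.*

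(ii) *If $h$ is bounded, then $m\ge d+1$.*

**PROOF.** Let $m\le d$. In case (a) of Theorem 4.1, the influence function is $x$. In case (b), integrating over $d-1$ normal vectors shows that it is a positive multiple of $|x|^{\alpha-2}x$. This is bounded exactly when $\alpha=1$, which proves (i).

Now let $h$ be bounded. Then $U_\varphi$ is bounded, which excludes (b). Integration by parts shows that $\langle F'(\varphi),\varphi(\cdot-t)\rangle$ is bounded in $t\in\mathbb R^d$. In case (a) it would equal $-At$. □

In particular, (ii) applies to the deepest point of a Type A depth function in the sense of Zuo and Serfling (2000), provided its kernel has the form $h(\mathbf x-\theta)$ and satisfies (H1) and (H2). Such a point cannot be affine equivariant if the kernel uses $d$ or fewer observations. The bound is attained.

**EXAMPLE 5.2.** Let $m=d+1$, and let $h$ be Liu's criterion. It is the indicator of a $GL_d$-invariant semialgebraic set, so (H1) and (H3) hold. The function $U_\varphi$ vanishes at infinity and has its unique maximum at $0$ [Liu (1990)]. Since $h$ is bounded, $U_f\to U_\varphi$ uniformly along the perturbations in (H2). It remains to check that $A$ is nondegenerate.

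Let $\mathbf X$ be a $d\times(d+1)$ standard normal matrix, and let $\pm\lambda$ be the unit vectors in its kernel. Almost surely, $h(\mathbf X)=1$ exactly when all the $\lambda_j$ have the same sign. Let $Y$ be the sum of the first row. Differentiating the normal density gives

$$A=\mathbb E\big[h(\mathbf X)(d+1-Y^2)\big]\,\mathrm{Id}.$$

Given $\lambda$, the first row is spherically symmetric in $\lambda^\perp$ and has mean square length $d+1$. Hence

$$\mathbb E(Y^2\mid\lambda)=\frac{d+1}{d}\Big(d+1-\Big(\sum_j\lambda_j\Big)^2\Big).$$

The vector $\lambda$, taken with a random sign, is uniform on the sphere. Therefore

$$A=\frac{d+1}{d}\,2^{-d}\sum_{i\ne j}\mathbb E|\lambda_i\lambda_j|\;\mathrm{Id}=\frac{d+1}{2^{d-1}\pi}\,\mathrm{Id}.$$

For $d=2$ this agrees with the value $3/(2\pi)$ in Example 3.3 of Arcones, Chen and Giné (1994). So (H2) holds, and the simplicial median has the least possible order among bounded criteria that satisfy (H1)–(H3).
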